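# Minimax rates for survival regression with latent competing risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study survival regression when the cumulative hazard is a sum of $d$ latent risks, each with its own coefficient and an arbitrary baseline, as in the model of Riva-Palacio, Leisen and Griffin (2022). There are $n$ independently right-censored observations, and the cause of failure is recorded for a random subsample of size $N\ge1$. We fix $d$ and the dimension of the coefficients, and bound the coefficients and the total baseline mass. The regression function is smooth and strongly identifiable, as is that of Cox for bounded continuous covariates. If the baselines have rank at least $r$, in a uniform sense, we show that the minimax rate for recovering the risks in a Wasserstein-type distance is

$$\min\Big\{N^{-1/2},\ N^{-1/(4(d-r)+2)}\,(N/n)^{1/(4d-2r)}\Big\}.$$

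With no recorded causes the rate is $n^{-1/(4d-2r)}$, and in that case we also determine its dependence on the singular values of the baselines. One estimator attains all these rates, with no smoothness in time. When failures are recorded at a fixed set of visits, compound random measure priors with gamma directing measure and lognormal scores attain them up to a logarithmic factor.

**Keywords:** Competing risks, Masked causes, Minimax rates, Dependent completely random measures.

## 1 Introduction

A failure can usually occur for several reasons, and a covariate need not affect all of them in the same way. The standard analysis fits a Cox (1972) model to each cause (Prentice et al., 1978). However, a cause is often much harder to obtain than a failure time, since it may require an autopsy or a laboratory assay. Root-$n$ methods are available when a fixed proportion of the causes is recorded (Goetghebeur and Ryan, 1995; Lu and Tsiatis, 2001; Gijbels et al., 2007). When none is recorded, it is common to use parametric polyhazard models (Berger and Sun, 1993; Louzada-Neto, 1999).

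In Bayesian nonparametrics, the neutral to the right priors of Doksum (1974) were extended to Cox regression by Kim and Lee (2003), and Del Sole et al. (2026) use dependent random measures for recorded causes. Riva-Palacio et al. (2022) introduced the generalized additive neutral to the right (GANTR) model, in which the causes are latent. With one regression function $f$ for all risks, its survival function is

$$S(t\mid x)=\exp\Big\{-\sum_{j=1}^d f(\beta_j,x)\,\mu_j(0,t]\Big\}.\tag{1}$$

They give $(\mu_1,\dots,\mu_d)$ a dependent prior, characterize the posterior and interpret the fitted components as competing risks. This raises the question of how accurately any method can recover those components.

In this paper we answer that question for smooth, strongly identifiable $f$, fixed dimensions and bounded parameters. The answer is governed by the rank $r$ of the baselines. Rank one means that (1) has proportional hazards, so higher ranks describe the nonproportionality which the GANTR model was built to allow. For two and three risks the minimax rates are as follows.

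| $d$ | $r$ | No recorded causes | $N$ recorded causes |
|---|---|---|---|
| 2 | 1 | $n^{-1/6}$ | $\min\{N^{-1/2},n^{-1/6}\}$ |
| 2 | 2 | $n^{-1/4}$ | $(Nn)^{-1/4}$ |
| 3 | 1 | $n^{-1/10}$ | $\min\{N^{-1/2},n^{-1/10}\}$ |
| 3 | 2 | $n^{-1/8}$ | $\min\{N^{-1/2},N^{-1/24}n^{-1/8}\}$ |
| 3 | 3 | $n^{-1/6}$ | $N^{-1/3}n^{-1/6}$ |

Without recorded causes, each additional dimension of nonproportionality improves the exponent. Nonproportionality also changes the value of a recorded cause. At rank one, combining the two kinds of data gives only the better of their separate rates. At higher ranks, the combination can beat both by a power of $n$.

The closest earlier results concern finite mixtures. Building on Chen (1995), Heinrich and Kahn (2018) found the rate $n^{-1/(4d-2)}$ for a single mixing distribution, together with its local version. Wu and Yang (2020) and Doss et al. (2023) obtained it for Gaussian mixtures through moments, and we use their ideas of polynomial interpolation and projection on a line. These exponents correspond to $r=1$, $N=0$.

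Measures with common atoms also appear in signal processing. The number $2d-r$ occurs in conditions for unique noiseless recovery (Wax and Ziskind, 1989; Davies and Eldar, 2012). At full rank, Liu et al. (2024) obtain a deterministic resolution limit with exponent $1/d$. Castelli and Cover (1996) compare labelled and unlabelled observations in a regular parametric problem. To our knowledge, the rates for intermediate ranks and their joint dependence on $N$ and $n$ are new, as is their attainment from censored data with unrestricted baselines.

The paper is organized as follows. Section 2 collects notation and Section 3 presents the model. Section 4 constructs the estimator and characterizes the minimax rates. Section 5 treats the GANTR posterior and Section 6 concludes. All proofs are in the supplementary material, which follows the references.

## 2 Preliminaries

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$ and $\delta_\beta$ the unit mass at $\beta$. We write $\|g\|_k$ for the largest supremum norm of a derivative of $g$ of order $0,\dots,k$. The integer $d\ge2$ is fixed throughout.

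**Definition 1.** For a finite signed measure $\nu$ on $\mathbb B$, let

$$\|\nu\|_{\rm BL}=\sup\Big\{\int\varphi\,d\nu:\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1\Big\},\qquad \|\nu\|_*=\max_{0\le i\le 2d-1}\ \sup_{|\theta|=1}\Big|\int\langle\theta,\beta\rangle^i\,\nu(d\beta)\Big|.$$

On differences of probability measures, the first norm is equivalent to the Wasserstein distance. By polarization, the second is equivalent to the Euclidean norm of the mixed moments of $\nu$ of degree at most $2d-1$.

The priors of Section 5 are built from the following objects.

**Definition 2.** A vector $\tilde{\boldsymbol\mu}=(\tilde\mu_1,\dots,\tilde\mu_d)$ of random measures is a vector of completely random measures (VCRM) if its values on disjoint sets are independent. It is a compound random measure (CoRM; Griffin and Leisen, 2017) if $\tilde{\boldsymbol\mu}=\sum_i z_i\boldsymbol v_i\delta_{y_i}$. Here $\sum_i z_i\delta_{y_i}$ is a completely random measure, called the directing measure, and the scores $\boldsymbol v_i\in(0,\infty)^d$ are i.i.d. and independent of it.

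A gamma directing measure has Lévy intensity $\gamma z^{-1}e^{-\alpha z}\,dz\,dy$.

## 3 Survival regression model

We fix a follow-up time $\tau$ and a bound $M>0$. Let $\mathcal G$ be the set of parameters $G=(\beta_j,\mu_j)_{j=1}^d$, where $\beta_j\in\mathbb B$ and the $\mu_j$ are measures on $(0,\tau]$ with $\sum_j\mu_j(0,\tau]\le M$. We put $\Lambda_j(t)=\mu_j(0,t]$. A baseline may be continuous, discrete or zero.

**Definition 3.** Given a covariate $X\sim P_X$, take $d$ independent Poisson processes on $(0,\tau]$ with mean measures $f(\beta_j,X)\mu_j$. The latent time $Y_j$ is the first point of the $j$-th process, or $\infty$ if there is none. The survival time is $Y=\min_jY_j$ and its cause is the set $\{j:Y_j=Y\}$.

The survival function $S_G$ of $Y$ is then (1). For continuous baselines the cause of a failure is a single risk. In that case independence of the latent times is no restriction, since all competing risks models with cause-specific hazards $f(\beta_j,x)\mu_j(dt)$ give the same data.

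The censoring time $C\le\tau$ is independent of the Poisson processes given $X$. Its conditional law is unknown and satisfies $\mathbb P[C=\tau\mid X]\ge c_0>0$. We observe $X$, $T=\min\{Y,C\}$ and $J=\mathbb 1\{Y\le C\}$ for $n$ independent individuals. For the first $N$ of them, $0\le N\le n$, we also observe the cause whenever $J=1$.

**Condition 1.** The function $f$ is known, measurable and bounded away from zero. For each $x$, $f(\cdot,x)$ is $2d$ times continuously differentiable near $\mathbb B$, and $\sup_x\|f(\cdot,x)\|_{2d}<\infty$ on $\mathbb B$. For every $F\subset\mathbb B$ with at most $2d$ points, the functions $\partial_\beta^\alpha f(\beta,\cdot)$, with $\beta\in F$ and $|\alpha|\le2d-1$, are linearly independent in $L^2(P_X)$.

The last requirement is the analogue of strong identifiability for mixtures. Condition 1 holds for $f(\beta,x)=e^{\langle\beta,x\rangle}$ if the support of $X$ is bounded and has nonempty interior, because the functions $x^\alpha e^{\langle\beta,x\rangle}$ are linearly independent on every open set.

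**Definition 4.** Let $G_t=\sum_j\Lambda_j(t)\delta_{\beta_j}$. The loss, and the singular values of the baselines, are

$$W(G,G')=\sup_{t\le\tau}\|G_t-G'_t\|_{\rm BL},\qquad \sigma_r(G)=\max_{\dim E=r}\ \min_{c\in E,\,|c|=1}\ \sup_{t\le\tau}\Big|\sum_jc_j\Lambda_j(t)\Big|,$$

where $E$ ranges over linear subspaces of $\mathbb R^d$.

The measure $G_t$ records which covariate effects are present and how much hazard each has accumulated by time $t$. The loss ignores the numbering of the risks. We have $M\ge\sigma_1\ge\dots\ge\sigma_d\ge0$, and $\sigma_r>0$ exactly when the baselines span a space of dimension at least $r$.

Constants in $\lesssim$ and $\asymp$ may depend on $d,m,M,c_0,f,P_X$ and on quantities declared to be fixed. They never depend on $n$, $N$ or $G$. We write $c_*\in(0,1)$ for a sufficiently small constant depending only on $d$ and $M$.

## 4 Minimax characterization

The estimator matches observed and expected numbers of failures in finitely many covariate strata $A_1,\dots,A_L$. Residuals of this kind are familiar from model checking (Arjas, 1988). The strata are given by Lemma S2 and do not change with $n$. For Cox regression, any fixed partition into sufficiently small cubes will do.

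Let $H_G(ds\mid x)=-S_G(ds\mid x)/S_G(s-\mid x)$ be the hazard measure, and define

$$R^G_l(t)=\frac1n\sum_{i=1}^n\mathbb 1_{A_l}(X_i)\Big\{J_i\mathbb 1\{T_i\le t\}-\int_{(0,t]}\mathbb 1\{T_i\ge s\}\,H_G(ds\mid X_i)\Big\},\qquad Q_0(G)=\max_l\sup_{t\le\tau}|R_l^G(t)|.$$

For $1\le j\le d$, define $Q_j(G)$ in the same way from the first $N$ individuals, using the failures whose cause contains $j$ and the hazard measure of $Y_j$. We let $\hat G$ minimize

$$\sqrt n\,Q_0(G)+\sqrt N\sum_{j=1}^dQ_j(G)\tag{2}$$

over $\mathcal G$ to within $1$, omitting the sum if $N=0$. The criterion is Borel, so $\hat G$ can be chosen universally measurable.

Two discrepancies describe what the residuals control:

$$\Delta(G,G')=\sup_t\|G_t-G'_t\|_*,\qquad \Gamma(G,G')=\sum_{j=1}^d\sup_t\big\|\Lambda_j(t)\delta_{\beta_j}-\Lambda'_j(t)\delta_{\beta'_j}\big\|_*.$$

**Proposition 1.** *Assume Condition 1. Uniformly in $G\in\mathcal G$,*

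$$\mathbb E\,\Delta(G,\hat G)\lesssim n^{-1/2},\qquad \mathbb E\sup_{t,x}|S_{\hat G}(t\mid x)-S_G(t\mid x)|\lesssim n^{-1/2},$$

*and $\mathbb E\,\Gamma(G,\hat G)\lesssim N^{-1/2}$ if $N\ge1$.*

Survival can therefore be predicted at the parametric rate whatever the baselines are. Our main result gives the rate for separating it into risks.

**Theorem 1.** *Assume Condition 1, and fix $r\in\{1,\dots,d\}$ and $s\in(0,c_*]$. For all $1\le N\le n$,*

$$\inf_{\tilde G}\ \sup_{G\in\mathcal G:\ \sigma_r(G)\ge s}\mathbb E\,W(G,\tilde G)\ \asymp\ \min\Big\{N^{-1/2},\ N^{-1/(4(d-r)+2)}\Big(\frac Nn\Big)^{1/(4d-2r)}\Big\},$$

*where the infimum is over all estimators. For $N=0$ the rate is $n^{-1/(4d-2r)}$. These rates are attained by $\hat G$, which does not depend on $r$ or $s$.*

At full rank the same rate applies to the coefficient of each named cause.

**Corollary 1.** *In the setting of Theorem 1, let $r=d$ and $N\to\infty$. Then, uniformly over the class,*

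$$\max_j|\hat\beta_j-\beta_j|=O_{\mathbb P}\big(N^{-1/2}(N/n)^{1/(2d)}\big),$$

*and no estimator has a uniformly faster rate.*

When all causes are latent we can follow the transition between ranks, and also account for risks which are well separated. Fix $\ell\in\{1,\dots,d\}$ and $w\in(0,c_*]$, and let $c_*\ge s_{\ell+1}\ge\dots\ge s_d\ge0$. Let $\mathcal G(\ell,\boldsymbol s)$ consist of the $G\in\mathcal G$ with $\sigma_r(G)\ge s_r$ for all $r>\ell$. If $\ell\ge2$, we also require $\ell$ risks with $\Lambda_j(\tau)\ge w$ whose coefficients are at mutual distance at least $w$.

**Theorem 2.** *Assume Condition 1 and $N=0$, and set $s_\ell=1$. Then*

$$\inf_{\tilde G}\ \sup_{G\in\mathcal G(\ell,\boldsymbol s)}\mathbb E\,W(G,\tilde G)\ \asymp\ \min_{\ell\le r\le d}\ (ns_r^2)^{-1/(2(2d+1-\ell-r))},$$

*with constants that do not depend on $\boldsymbol s$. The rate is attained by $\hat G$.*

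Terms with $s_r=0$ are read as $+\infty$. For $\ell=d$ the rate is $n^{-1/2}$. For two risks without separation it is $\min\{n^{-1/6},(ns_2^2)^{-1/4}\}$, so nonproportionality starts to help when $s_2$ exceeds $n^{-1/6}$.

The upper bounds rest on the following deterministic inequalities. They involve no survival data and apply to any family of mixing measures with common atoms.

**Proposition 2.** *Let $G,G'$ have total mass at most $M$, and write $W,\Delta,\Gamma$ for their discrepancies.*

*i) Suppose that $G$ has $a$ risks and $G'$ has $a'$ risks, with $1\le a,a'\le d$. Then $W\lesssim\Delta^{1/(a+a'-1)}$, and $W\lesssim(\Delta/\sigma_r(G))^{1/(a+a'-r)}$ for $1\le r\le a$.*

*ii) Suppose that both have $d$ risks and $\sigma_r(G)\ge s$ for a fixed $s>0$. With $k=2d-r$ and $k_0=2(d-r)+1$,*

$$W\lesssim\min\big\{\Gamma,\ \Delta^{1/k}(\Delta+\Gamma)^{1/k_0-1/k}\big\}.$$

*iii) If in addition $r=d$ and $\Delta+\Gamma$ is below a small constant, then $\max_j|\beta_j-\beta'_j|\lesssim\Delta^{1/d}(\Delta+\Gamma)^{1-1/d}$.*

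The two exponents in ii) arise at different scales. The exponent $k$ applies when the two sets of baselines are unrelated, and $k_0$ applies when they are equal. Above the scale $(\Delta/(\Delta+\Gamma))^{1/k}$, the moments alone control the error. Below it, the recorded causes allow the baselines to be treated as equal.

## 5 Posterior contraction

We now suppose that failures are recorded at fixed visits $0=t_0<t_1<\dots<t_K=\tau$, each latent time being rounded up to the next visit. This is the submodel $\mathcal G_K\subset\mathcal G$ with baselines supported on $\{t_1,\dots,t_K\}$. A recorded cause lists the risks which have occurred by the visit at which the failure is found. If $K\ge d$, the lower bounds of Theorems 1 and 2 hold within $\mathcal G_K$.

Under the GANTR prior $\Pi$ we take $\mu_j\{t_i\}=\tilde\mu_j(t_{i-1},t_i]$ for a VCRM $\tilde{\boldsymbol\mu}$. Independently, $(\beta_1,\dots,\beta_d)$ has a density on $\mathbb B^d$ which is bounded away from zero. The prior is fixed, and its total mass need not be bounded.

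**Condition 2.** For each $R>0$ there is $c>0$ such that, for all $i$, $\boldsymbol z\in[0,R]^d$ and $0<\varepsilon\le1/2$,

$$\mathbb P\big[\tilde{\boldsymbol\mu}(t_{i-1},t_i]\in\boldsymbol z+[\varepsilon,2\varepsilon]^d\big]\ge e^{-c(\log\varepsilon)^2}.$$

**Lemma 1.** *Condition 2 holds for a CoRM with gamma directing measure whose score law is a finite mixture of nondegenerate lognormal laws.*

This includes the $\delta$-LogNormal CoRM of Riva-Palacio et al. (2022), with fixed hyperparameters.

**Theorem 3.** *Assume Conditions 1 and 2 and $n\ge2$. Let $\mathcal C$ be any class in Theorem 1 or Theorem 2, and let $\rho$ be the corresponding rate. There is a constant $A$ such that*

$$\sup_{G\in\mathcal C\cap\mathcal G_K}\mathbb E_G\,\Pi\big[G':W(G,G')>A\rho\log n\ \big|\ \text{data}\big]\lesssim n^{-1}.$$

The posterior thus adapts to the rank, the singular values and the separation, none of which enters the prior.

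## 6 Conclusions

We have characterized how accurately the components of an additive survival regression can be recovered, for a smooth, strongly identifiable regression function and bounded parameters. Prediction is always possible at rate $n^{-1/2}$. Recovery of the risks can be much slower, and its rate is set by the rank of the baselines and the number of recorded causes. A good fit of the survival curves is therefore weak evidence about the individual risks when hazards are nearly proportional.

Several questions remain. Our constants depend on $d$ and $m$, and we do not give an efficient algorithm for minimizing (2). Threshold regression functions do not satisfy Condition 1. Finally, Theorem 3 concerns a fixed set of visits and makes no claim about the GANTR posterior for continuously recorded times.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

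Arjas, E. (1988). A graphical method for assessing goodness of fit in Cox's proportional hazards model. Journal of the American Statistical Association, 83, 204–212.

Berger, J. O. and Sun, D. (1993). Bayesian analysis for the poly-Weibull distribution. Journal of the American Statistical Association, 88, 1412–1418.

Castelli, V. and Cover, T. M. (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. IEEE Transactions on Information Theory, 42, 2102–2117.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. The Annals of Statistics, 23, 221–233.

Cox, D. R. (1972). Regression models and life-tables. Journal of the Royal Statistical Society, Series B, 34, 187–220.

Davies, M. E. and Eldar, Y. C. (2012). Rank awareness in joint sparse recovery. IEEE Transactions on Information Theory, 58, 1135–1146.

Del Sole, C., Lijoi, A. and Prünster, I. (2026). Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

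Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. The Annals of Probability, 2, 183–201.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. The Annals of Statistics, 51, 62–95.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. The Annals of Statistics, 28, 500–531.

Gijbels, I., Lin, D. and Ying, Z. (2007). Non- and semi-parametric analysis of failure time data with missing failure indicators. arXiv:0708.1058.

Goetghebeur, E. and Ryan, L. (1995). Analysis of competing risks survival data when some failure types are missing. Biometrika, 82, 821–833.

Griffin, J. and Leisen, F. (2017). Compound random measures and their use in Bayesian nonparametrics. Journal of the Royal Statistical Society, Series B, 79, 525–545.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. The Annals of Statistics, 46, 2844–2870.

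Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. Journal of Approximation Theory, 29, 278–293.

Kim, Y. and Lee, J. (2003). Bayesian analysis of proportional hazard models. The Annals of Statistics, 31, 493–511.

Liu, P., Yu, S., Sabet, O., Pelkmans, L. and Ammari, H. (2024). Mathematical foundation of sparsity-based multi-snapshot spectral estimation. Applied and Computational Harmonic Analysis, 73.

Louzada-Neto, F. (1999). Polyhazard models for lifetime data. Biometrics, 55, 1281–1285.

Lu, K. and Tsiatis, A. A. (2001). Multiple imputation methods for estimating regression coefficients in the competing risks model with missing cause of failure. Biometrics, 57, 1191–1197.

Micchelli, C. A. and Milman, P. (1980). A formula for Kergin interpolation in $\mathbb R^k$. Journal of Approximation Theory, 29, 294–296.

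Prentice, R. L., Kalbfleisch, J. D., Peterson, A. V., Flournoy, N., Farewell, V. T. and Breslow, N. E. (1978). The analysis of failure times in the presence of competing risks. Biometrics, 34, 541–554.

Riva-Palacio, A., Leisen, F. and Griffin, J. (2022). Survival regression models with dependent Bayesian nonparametric priors. Journal of the American Statistical Association, 117, 1530–1539.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wax, M. and Ziskind, I. (1989). On unique localization of multiple sources by passive sensor arrays. IEEE Transactions on Acoustics, Speech, and Signal Processing, 37, 996–1000.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. The Annals of Statistics, 48, 1981–2007.

# Supplementary material

## S1 Moments and hazards

In this section $\nu$ is a signed measure on $\mathbb B$ supported on at most $2d$ points, and $h_\nu(x)=\int f(\beta,x)\,\nu(d\beta)$.

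**Lemma S1.** *For $g\in C^{2d-1}(\mathbb B)$ we have $|\int g\,d\nu|\lesssim\|g\|_{2d-1}\|\nu\|_*$. In particular, $\sup_x|h_\nu(x)|\lesssim\|\nu\|_*$ under Condition 1.*

*Proof.* List the support as $y_0,\dots,y_{2d-1}$, with repetitions if needed. Let $\Sigma_i$ be the standard $i$-simplex, with volume $1/i!$. The Kergin polynomial

$$p(\beta)=\sum_{i=0}^{2d-1}\int_{\Sigma_i}D^ig(v_0y_0+\dots+v_iy_i)[\beta-y_0,\dots,\beta-y_{i-1}]\,dv$$

agrees with $g$ at every $y_i$ (Kergin, 1980; Micchelli and Milman, 1980). Its degree is at most $2d-1$ and its coefficients are $O(\|g\|_{2d-1})$. The claim follows from $\int g\,d\nu=\int p\,d\nu$. ∎

**Lemma S2.** *Under Condition 1 there are $c>0$ and a finite measurable partition $A_1,\dots,A_L$ with the following property. For every $\nu$ there is a stratum of positive probability on which either $h_\nu\ge c\|\nu\|_*$ throughout or $h_\nu\le-c\|\nu\|_*$ throughout.*

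*Proof.* We first show that $\|h_\nu\|_{L^2(P_X)}\ge2c\|\nu\|_*$ for some $c>0$. Otherwise there are $\nu_i$ with $\|\nu_i\|_*=1$ and $h_{\nu_i}\to0$ in $L^2$. By Lemma S1 they are bounded in the dual of $C^{2d-1}(\mathbb B)$. Along a subsequence they converge weakly-$*$ to a functional $\Phi$, and their support points converge to a set $F$ of at most $2d$ points.

The moments converge, so $\Phi\ne0$. As a distribution, $\Phi$ has order at most $2d-1$ and support in $F$. It is therefore a linear combination of derivatives of order at most $2d-1$ at points of $F$ (Hörmander, 1990, Theorem 2.3.4). But $h_{\nu_i}(x)\to\Phi f(\cdot,x)$ for every $x$, so $\Phi f(\cdot,x)=0$ almost surely. This contradicts Condition 1.

By the Arzelà–Ascoli theorem, the functions $f(\cdot,x)$ form a totally bounded subset of $C^{2d-1}(\mathbb B)$. Lemma S1 then gives a finite partition on whose strata every $h_\nu$ oscillates by at most $c\|\nu\|_*$. Some stratum of positive probability contains a point with $|h_\nu|\ge2c\|\nu\|_*$, and this stratum has the stated property. ∎

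## S2 Proof of Proposition 1

We have $\mathbb P[T=\tau\mid X]\ge c_0e^{-M\sup f}$. Hence, for a small constant $p_0>0$, the event

$$\Omega=\big\{\#\{i:X_i\in A_l,\ T_i=\tau\}\ge p_0n\ \text{ whenever }P_X(A_l)>0\big\}$$

has probability at least $1-Le^{-cn}$. We claim that on $\Omega$

$$\Delta(G,G')\lesssim Q_0(G)+Q_0(G')\qquad\text{for all }G,G'\in\mathcal G.\tag{3}$$

Let $\mathcal V$ be the space of signed measures supported on the coefficients of $G$ and $G'$. Equip it with the Euclidean norm of the moments of degree at most $2d-1$, which is a norm by Lemma S1. Put $\nu_t=G_t-G'_t\in\mathcal V$.

Let $a(s,x)$ and $a'(s,x)$ be the jumps of $-\log S_G$ and $-\log S_{G'}$ at $s$. The jumps of the hazard measures are $1-e^{-a}$ and $1-e^{-a'}$, so

$$H_G(ds\mid x)-H_{G'}(ds\mid x)=\chi(s,x)\,d_sh_{\nu_s}(x),\qquad \chi=\int_0^1e^{-va-(1-v)a'}\,dv.$$

Here $e^{-M\sup f}\le\chi\le1$ and $\sum_s(1-\chi(s,x))\le M\sup f$. Thus $\chi(\cdot,x)$ has uniformly bounded variation. It follows that $R^{G'}(t)-R^G(t)=\int_{(0,t]}B(s)\,d\nu_s$, where $B(s):\mathcal V\to\mathbb R^L$ is given by

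$$(B(s)\nu)_l=\frac1n\sum_i\mathbb 1_{A_l}(X_i)\mathbb 1\{T_i\ge s\}\chi(s,X_i)h_\nu(X_i).$$

By Lemma S1, $B$ has bounded norm and bounded variation in $s$. By Lemma S2, $|B(s)\nu|\gtrsim\|\nu\|_*$ on $\Omega$. The left inverse $B^+=(B^\top B)^{-1}B^\top$ therefore also has bounded norm and variation, and

$$\nu_t=\int_{(0,t]}B^+(s)\,d(R^{G'}-R^G)(s).$$

Each entry of $B^+$ is a signed mixture, of bounded total mass, of indicators of intervals. The increment of $R_l^{G'}-R_l^G$ over any interval is at most $2Q_0(G)+2Q_0(G')$ in absolute value. This proves (3).

We apply the same argument to each single risk and the first $N$ individuals. It gives $\Gamma(G,G')\lesssim\sum_{j\ge1}(Q_j(G)+Q_j(G'))$ on an event of probability at least $1-Le^{-cN}$.

At the true $G$, $R_l^G$ is an average of independent counting process martingales, each with variance at most one (Andersen et al., 1993). Doob's inequality gives $\mathbb E\,Q_0(G)\lesssim n^{-1/2}$. Likewise $\mathbb E\,Q_j(G)\lesssim N^{-1/2}$, since the other risks act as independent censoring for $Y_j$. The criterion (2) thus has bounded expectation at $G$, and hence at $\hat G$.

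As $\Delta$ and $\Gamma$ are bounded, the exceptional events contribute only $O(e^{-cn})$ and $O(e^{-cN})$ to their expectations. This proves the bounds for $\Delta$ and $\Gamma$. Finally, $|S_G-S_{G'}|\le|h_{\nu_t}|\lesssim\Delta(G,G')$. ∎

## S3 Proof of Proposition 2

We begin with two lemmas on the line. Both reduce the number of derivatives needed to bound the integral of a test function.

**Lemma S3.** *Let $m=1$, let $G$ and $G'$ have $a$ and $a'$ risks with $1\le a,a'\le d$, and put $\nu_t=G_t-G'_t$. For smooth $\varphi$ on $\mathbb R$ and $1\le r\le a$,*

$$\Big|\int\varphi\,d\nu_t\Big|\lesssim\Delta\,\|\varphi\|_{a+a'-1},\qquad\Big|\int\varphi\,d\nu_t\Big|\lesssim\frac{\Delta}{\sigma_r(G)}\|\varphi\|_{a+a'-r}.$$

*Proof.* Let $z_1,\dots,z_k\in[-2,2]$ and $P(u)=\prod_i(u-z_i)$. Newton's interpolation formula gives

$$\varphi=\pi+P\psi,\tag{4}$$

where $\pi$ is a polynomial of degree below $k$ with coefficients $O(\|\varphi\|_{k-1})$, and $|\psi|\le\|\varphi\|_k$. Taking the $z_i$ to be all $a+a'$ coefficients proves the first bound.

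For the second, let $k=a+a'-r$ and let $E\subset\mathbb R^a$ attain $\sigma_r=\sigma_r(G)$. Consider the polynomials $p(u)=q(u)\prod_j(u-\beta'_j)$ with $\deg q\le a-r$. They form a space of dimension $a-r+1$, while $E$ has codimension $a-r$. Hence some $p\ne0$ of this form has $(p(\beta_j))_j\in E$.

Scale $p$ so that the absolute values of its coefficients sum to one. As $\deg p\le k\le2d-1$, we get $|\sum_jp(\beta_j)\Lambda_j(t)|=|\int p\,d\nu_t|\le\Delta$ for all $t$. So $|p|\le\Delta/\sigma_r$ at every $\beta_j$, and $p=0$ at every $\beta'_j$.

Factor $p(u)=b\prod_i(u-\zeta_i)$ over $\mathbb C$, and note that $|b|\prod_i(1+|\zeta_i|)\ge1$. Put $z_i=\operatorname{Re}\zeta_i$ if $|\zeta_i|\le2$, and $z_i=0$ otherwise. In both cases,

$$|u-\zeta_i|\ge\tfrac13(1+|\zeta_i|)\,|u-z_i|\qquad\text{for }u\in[-1,1].$$

Add further $z_i=0$ until there are $k$ of them. Then $|P|\le3^k|p|$ on $[-1,1]$, so $|P|\lesssim\Delta/\sigma_r$ on the support of $\nu_t$. Integrating (4) and using $\sigma_r\le M$ finishes the proof. ∎

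**Lemma S4.** *Let $\Lambda_1,\dots,\Lambda_d$ be the baselines of $G\in\mathcal G$, and let $\tilde\nu_t=\sum_j\Lambda_j(t)(\delta_{u_j}-\delta_{u'_j})$ with arbitrary $u_j,u'_j\in\mathbb R$. Suppose that $|\int\varphi\,d\tilde\nu_t|\le\eta\|\varphi\|_{2d-1}$ for all $t$ and all smooth $\varphi$. Then*

$$\Big|\int\varphi\,d\tilde\nu_t\Big|\lesssim\frac{\eta}{\sigma_r(G)}\|\varphi\|_{2(d-r)+1}.$$

*If $r=d$, then also $|\tanh(u_j-u'_j)|\lesssim\eta/\sigma_d(G)$ for every $j$.*

*Proof.* Put $g=d-r$ and $\omega=\eta/\sigma_r(G)$, and let $E$ attain $\sigma_r(G)$. Define $D\varphi=(\varphi(u_j)-\varphi(u'_j))_j\in\mathbb R^d$. Let $\mathcal K$ be the closure of $\{D\varphi:\|\varphi\|_{2d-1}\le1\}$, a compact symmetric convex set. By hypothesis, $|c|\le\omega$ for $c\in\mathcal K\cap E$.

John's theorem gives a possibly degenerate ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal K\subset\sqrt d\,\mathcal E$. At most $g$ of its semi-axes exceed $\omega$, since any $g+1$ of them span a space which meets $E$ nontrivially. So $\mathcal K$ lies within distance $\sqrt d\,\omega$ of a subspace $U$ of dimension $g$.

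Choose a set $I$ of $g$ coordinates giving a maximal minor of a basis of $U$. By Cramer's rule, $|c|\lesssim|c_I|$ on $U$. We conclude that

$$(D\varphi)_I=0\quad\Longrightarrow\quad|D\varphi|\lesssim\omega\|\varphi\|_{2d-1}.\tag{5}$$

List the points $u_j,u'_j$, $j\in I$, as $z_1,\dots,z_{2g}$. Put $P_i(u)=\prod_{l\le i}\tanh(u-z_l)$ and $P=P_{2g}$, with $P_0=1$. The derivatives of these functions are bounded uniformly in the $z_l$. Applying (5) to $P$ and to $P\tanh(\cdot-u'_j)$ gives, for every $j$,

$$|P(u_j)-P(u'_j)|\lesssim\omega,\qquad|P(u_j)\tanh(u_j-u'_j)|\lesssim\omega.\tag{6}$$

When $g=0$, this is the last assertion of the lemma.

For $i\ge1$, the map $\varphi\mapsto(\varphi-\varphi(z))/\tanh(\cdot-z)$ is bounded from $\|\cdot\|_i$ to $\|\cdot\|_{i-1}$, uniformly in $z$. Applying it $2g$ times gives

$$\varphi=\sum_{i<2g}b_iP_i+P\psi,\qquad \sum_i|b_i|+\|\psi\|_1\lesssim\|\varphi\|_{2g+1}.$$

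By hypothesis, the integral of the sum against $\tilde\nu_t$ is $O(\eta\|\varphi\|_{2g+1})$. For the last term,

$$D(P\psi)_j=\{P(u_j)-P(u'_j)\}\psi(u'_j)+P(u_j)\{\psi(u_j)-\psi(u'_j)\}.$$

Since $|\psi(u)-\psi(u')|\lesssim\|\psi\|_1|\tanh(u-u')|$, (6) shows that this is $O(\omega\|\psi\|_1)$. The result follows from $\sum_j\Lambda_j\le M$ and $\eta\le M\omega$. ∎

*Proof of Proposition 2.* With positive probability, a uniform random unit vector $\theta$ satisfies $|\langle\theta,y-y'\rangle|\ge c|y-y'|$ for all pairs among the at most $2d$ coefficients, if $c$ is a small constant. For such $\theta$, every bounded Lipschitz function on these points is a bounded Lipschitz function of $\langle\theta,\beta\rangle$, with comparable constants. Projection does not increase $\Delta$ or $\Gamma$, and it leaves the baselines unchanged. For i) and ii) we may therefore take $m=1$.

Let $|\varphi|\le1$ and $\mathrm{Lip}(\varphi)\le1$ on $\mathbb R$. Its mollification at scale $\varepsilon\le1$ satisfies

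$$|\varphi-\varphi_\varepsilon|\le\varepsilon,\qquad\|\varphi_\varepsilon\|_i\lesssim\varepsilon^{1-i}\quad(i\ge1).$$

We use $\Delta$ only as an upper bound for the moments, so we may assume that it is positive.

*Part i).* Each bound of Lemma S3 has the form $|\int\varphi\,d\nu_t|\lesssim\omega\|\varphi\|_i$ with $i\ge1$. It implies $W\lesssim\varepsilon+\omega\varepsilon^{1-i}$. If $\omega\le1$ we take $\varepsilon=\omega^{1/i}$, and otherwise we use $W\le2M$.

*Part ii).* Applying i) to each pair of risks, with $a=a'=1$, gives $W\lesssim\Gamma$. Put $\eta=\Delta+\Gamma$. If $\eta>1$, the other bound follows from i), because $k_0\le k$. Otherwise set

$$\lambda=(\Delta/\eta)^{1/k},\qquad\varepsilon=\lambda\eta^{1/k_0}\le\lambda\le1.$$

Define $\tilde\nu_t$ as in Lemma S4 with $u_j=\beta_j/\lambda$ and $u'_j=\beta'_j/\lambda$. Since $\sum_j|\Lambda_j(t)-\Lambda'_j(t)|\le\Gamma$,

$$\Big|\int\psi\,d\tilde\nu_t-\int\psi(\cdot/\lambda)\,d\nu_t\Big|\le\Gamma\|\psi\|_0.\tag{7}$$

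By Lemma S3 the second integral is $O(\Delta\lambda^{-k}\|\psi\|_k)=O(\eta\|\psi\|_{2d-1})$. So Lemma S4 applies, with a constant multiple of $\eta$. Its conclusion and (7) give

$$\Big|\int\psi(\cdot/\lambda)\,d\nu_t\Big|\lesssim\eta\|\psi\|_{k_0}.\tag{8}$$

Write $\varphi=(\varphi-\varphi_\varepsilon)+(\varphi_\varepsilon-\varphi_\lambda)+\varphi_\lambda$ and integrate against $\nu_t$. The first term contributes $O(\varepsilon)$. The second is $\psi(\cdot/\lambda)$ for a function with $\|\psi\|_{k_0}\lesssim\varepsilon(\lambda/\varepsilon)^{k_0}=\varepsilon/\eta$, so it contributes $O(\varepsilon)$ by (8). By Lemma S3 the third contributes $O(\Delta\lambda^{1-k})=O(\eta\lambda)=O(\varepsilon)$. Hence $W\lesssim\varepsilon=\Delta^{1/k}\eta^{1/k_0-1/k}$.

*Part iii).* The hypothesis of Lemma S4 was verified without using any property of $\theta$. Therefore $|\tanh(\langle\theta,\beta_j-\beta'_j\rangle/\lambda)|\lesssim\eta$ for every unit vector $\theta$. For small $\eta$ this gives $|\beta_j-\beta'_j|\lesssim\lambda\eta$, which is the claim. ∎

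## S4 Proof of Theorem 1 and Corollary 1

Let $k=2d-r$ and $k_0=2(d-r)+1$.

*Upper bounds.* The exponents $1/k$ and $1/k_0-1/k$ are nonnegative and their sum is at most one. Propositions 1 and 2 ii), with Hölder's inequality, give

$$\mathbb E\,W(G,\hat G)\lesssim\min\big\{N^{-1/2},\ n^{-1/(2k)}N^{1/(2k)-1/(2k_0)}\big\},$$

which is the stated rate. For $N=0$ we use Proposition 2 i). The upper bound of Corollary 1 follows from Proposition 2 iii) and Markov's inequality.

*A two-point bound.* Fix successive disjoint intervals $I_1,\dots,I_d$ in $(0,\tau]$ and a probability measure $\kappa_i$ on each. All baselines in the lower bounds are combinations of the $\kappa_i$. These measures may be smooth, or may be point masses at visits, so the bounds also hold in $\mathcal G_K$ when $K\ge d$.

We give the statistician $X$ and $C$ for everyone, all $d$ Poisson processes for the first $N$ individuals, and their superposition for the others. The Kullback–Leibler divergence between Poisson processes with mean measures $a\kappa_i$ and $a'\kappa_i$ is

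$$a\log(a/a')-a+a'\le(a-a')^2/a'.\tag{9}$$

If the total divergence between $G$ and $G'$ is at most $1/2$, Le Cam's method bounds the minimax risk below by a constant times $W(G,G')$ (Tsybakov, 2009, Chapter 2). All coefficients below lie on the first coordinate axis, which we identify with $[-1,1]$.

*A signed measure with vanishing moments.* Put $e=d-r+1$, so that $k_0=2e-1$. Let

$$\omega_i=(-1)^{i-1}\binom{2e-1}{i-1}\ \ (1\le i\le2e),\qquad x_l=-\frac ld\ \ (0\le l<r),\qquad F(v)=\prod_{l=1}^{r-1}(v-x_l).$$

For small $h>0$, fix $u_1=0$ and $u_{2e}=2e-1$, and solve

$$\sum_{i=1}^{2e}\omega_iu_i^qF(hu_i)=0,\qquad q=1,\dots,2e-2,\tag{10}$$

for $u_2,\dots,u_{2e-1}$. There is nothing to solve if $e=1$. At $h=0$ a solution is $u_i=i-1$. The Jacobian there has entries $qF(0)\omega_iu_i^{q-1}$, so it is a rescaled Vandermonde matrix and is invertible. The implicit function theorem gives a solution $u_i=i-1+O(h)$.

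The measure $\nu^0=\sum_i\omega_i\delta_{hu_i}$ annihilates $1$ and $v^qF(v)$ for $1\le q\le2e-2$. Since $F(0)\ne0$, combinations of these functions match any Taylor polynomial of degree $2e-2$ at zero. Hence

$$\Big|\int g\,d\nu^0\Big|\lesssim h^{k_0}\|g\|_{k_0},\tag{11}$$

with the norm taken on $[-1,1]$.

Let $L_0,\dots,L_{r-1}$ be the Lagrange basis for the nodes $x_l$, and set

$$a_l=-\int L_l\,d\nu^0=O(h^{k_0}),\qquad\nu=\nu^0+\sum_{l=0}^{r-1}a_l\delta_{x_l}.$$

Then $\nu$ annihilates all polynomials of degree below $r$. It also annihilates $v^qF(v)$ for $1\le q\le2e-2$, by (10) and because these polynomials vanish at every $x_l$. It therefore annihilates all polynomials of degree below $r+2e-2=k$.

Let $0<\lambda\le1$. Subtracting from $v\mapsto f(\lambda v,x)$ its Taylor polynomial of degree $k-1$ leaves a function whose $\|\cdot\|_k$ norm is $O(\lambda^k)$. By (11) and the bound on the $a_l$,

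$$\sup_x\Big|\int f(\lambda v,x)\,\nu(dv)\Big|\lesssim\lambda^kh^{k_0}.\tag{12}$$

*The two parameters.* Let $b>0$ be a small constant depending on $d$ and $M$.

- For each odd $i$ there is a risk with baseline $b|\omega_i|\kappa_1$. Its coefficient is $\lambda hu_i$ under $G$ and $\lambda hu_{2e+1-i}$ under $G'$. Under $G$ only, we add $ba_0\kappa_1$ to the baseline for $i=1$.
- For $1\le l<r$ there is a risk with coefficient $\lambda x_l$. Its baseline is $b(1+a_l)\kappa_1+b\kappa_{l+1}$ under $G$, and $b\kappa_1+b\kappa_{l+1}$ under $G'$.

This makes $e+r-1=d$ risks, and $G,G'\in\mathcal G$ for small $h$. Consider the risk with $i=1$ and the last $r-1$ risks. Their masses on $I_1,\dots,I_r$ form a triangular matrix with diagonal entries at least $b/2$ and all entries at most $2b$. Thus $\sigma_r\ge c_*$ for both parameters.

Because $\omega_{2e+1-i}=-\omega_i$, the mean measures of the superpositions differ only on $I_1$, and there by $b$ times the integral in (12). For each single risk they also differ only on $I_1$, by $O(h^{k_0}+\lambda h)$. All these mean measures have mass bounded below on $I_1$. By (9), the total divergence is at most a constant times

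$$n\lambda^{2k}h^{2k_0}+N(h^{k_0}+\lambda h)^2.$$

This is as small as we wish if

$$\lambda=(N/n)^{1/(2k)},\qquad h=c\min\{N^{-1/(2k_0)},\ N^{-1/2}/\lambda\}$$

and $c$ is a small constant.

Finally, $G_\tau$ has mass at least $b/2$ at zero, and every coefficient of $G'$ is at distance $\gtrsim\lambda h$ from zero. We test with the distance to the coefficients of $G'$, truncated at one, and obtain $W(G,G')\gtrsim\lambda h$. This is the rate of Theorem 1.

The lower bound for $N=1$ also applies to $N=0$. The coefficient of the first risk moves by an amount of order $\lambda h$, which gives the lower bound in Corollary 1. ∎

## S5 Proof of Theorem 2

Put $k_r=2d+1-\ell-r$ and $e=d-\ell+1$.

*Upper bound.* By Proposition 1 and Jensen's inequality, it suffices to prove

$$W(G,G')\lesssim(\Delta/s_r)^{1/k_r}\qquad\text{for }G\in\mathcal G(\ell,\boldsymbol s),\ G'\in\mathcal G,\ \ell\le r\le d.\tag{13}$$

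For $\ell=1$ this is Proposition 2 i). Let $\ell\ge2$ and $\epsilon=w/(2d)$. As $W\le2M$, we may assume that $\Delta/s_r$ is below a small constant. Then $W<w\epsilon$ by Proposition 2 i). Testing with $(\epsilon-|\beta-\beta_j|)_+$ shows that each of the $\ell$ separated coefficients has a coefficient of $G'$ within distance $\epsilon$.

Join two of the $2d$ coefficients when their distance is at most $\epsilon$. Each connected component has diameter below $w$. Hence at least $\ell$ components contain coefficients of both parameters, and every component contains $a\le e$ coefficients of $G$ and $a'\le e$ coefficients of $G'$.

Restrict $G_t-G'_t$ to one component. Lemma S1, applied to polynomials multiplied by a smooth cutoff, shows that the restriction has $\|\cdot\|_*$ norm $O(\Delta)$. We bound its bounded Lipschitz norm in three cases.

- If $a=0$ or $a'=0$, the restriction has one sign. The norm is then its total mass, which is $O(\Delta)$.
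- If $r=\ell$ or $a\le d-r$, then $a+a'-1\le k_r$. The first bound of Proposition 2 i) applies.
- Otherwise $r'=r-d+a\ge1$. Intersect a subspace attaining $\sigma_r(G)$ with the coordinate subspace of the component. This shows that the $r'$-th singular value of the restricted baselines is at least $s_r$. The second bound of Proposition 2 i) applies, with $a+a'-r'=a'+d-r\le k_r$.

Summing over the components proves (13).

*Lower bound.* For $1\le i\le e$ define $v^{(i)}\in\mathbb R^{2e}$ by

$$v^{(i)}_l=(-1)^{l-1}\binom{2e-i}{l-1}.$$

These are the coefficients of the finite difference of order $2e-i$, and they are linearly independent.

Their restrictions to odd $l$ are also linearly independent. Indeed, a combination which vanishes at all odd $l$ is supported on $e$ points and annihilates the polynomials of degree below $e$, so it is zero. The same holds for even $l$.

Put $\theta_1=0$ and $\theta_i=A_0s_{\ell+i-1}$ for $i\ge2$, where $A_0$ is a large constant and $c_*\le1/(2A_0)$. Since $|v^{(i)}_l|\le|v^{(1)}_l|$, the entries of $v^{(1)}+\theta_iv^{(i)}$ alternate in sign and have absolute value at least $1/2$.

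For $\varepsilon\le1$, give node $l$ the coefficient $\varepsilon l/(2e)$ and the baseline

$$b\sum_{i=1}^e\big|v^{(1)}_l+\theta_iv^{(i)}_l\big|\,\kappa_i,$$

where $b$ is again a small constant. Assign the odd nodes to $G$ and the even nodes to $G'$. To both, add $\ell-1$ risks with coefficients $-j/d$ and baselines $b\kappa_{e+j}$, $1\le j<\ell$. The mass and separation requirements then hold.

Consider the matrix $(\mu_j(I_i))_{i,j}$ of either parameter, and subtract its first row from rows $2,\dots,e$. The result is $\operatorname{diag}(1,\theta_2,\dots,\theta_e,1,\dots,1)$ times a fixed invertible matrix. Hence $\sigma_r\gtrsim A_0s_r$ for $r>\ell$, and $G,G'\in\mathcal G(\ell,\boldsymbol s)$ if $A_0$ is large.

A finite difference of order $q\le2d$ and step $O(\varepsilon)$ of $f(\cdot,x)$ is $O(\varepsilon^q)$. So for $i\le e$, the mean measures of the superpositions differ on $I_i$ by $O(\varepsilon^{2e-1}+\theta_i\varepsilon^{2e-i})$, and their masses there are bounded below. They agree on the other intervals.

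As $2e-i=k_{\ell+i-1}$, (9) bounds the total divergence by a constant times $n\max_rs_r^2\varepsilon^{2k_r}$. This is small for $\varepsilon=c\min_r(ns_r^2)^{-1/(2k_r)}$. Testing with the truncated distance to the coefficients of $G'$ gives $W(G,G')\gtrsim\varepsilon$, and Le Cam's method completes the proof. ∎

## S6 Proof of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Let $\boldsymbol\xi=\tilde{\boldsymbol\mu}(t_{i-1},t_i]$, let $\varrho$ be its Lévy measure, and let $U=\boldsymbol z+[\varepsilon,3\varepsilon/2]^d$. The score density is at least $e^{-c(\log\varepsilon)^2}$ on $[\varepsilon/2,R+1]^d$. Considering directing jumps in $[1,2]$ gives $\varrho(U)\ge e^{-c'(\log\varepsilon)^2}$.

Split off from $\varrho$ a multiple of $\varrho|_U$ with mass $\min\{1,\varrho(U)\}$. This part produces exactly one jump with probability at least $e^{-1}\min\{1,\varrho(U)\}$. The sum of the remaining jumps is independent of it and is bounded by $\boldsymbol\xi$ coordinatewise. It is therefore enough to bound $\mathbb P[|\boldsymbol\xi|_1\le\varepsilon/2]$ below by a power of $\varepsilon$.

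Put $a=\gamma(t_i-t_{i-1})$. Jensen's inequality gives

$$\mathbb E\,e^{-y|\boldsymbol\xi|_1}=\exp\{-a\,\mathbb E\log(1+y|\boldsymbol v_1|_1/\alpha)\}\ge(1+y\,\mathbb E|\boldsymbol v_1|_1/\alpha)^{-a}.$$

Also $\mathbb P[|\boldsymbol\xi|_1\le x]\ge\mathbb E\,e^{-y|\boldsymbol\xi|_1}-e^{-yx}$. With $y=x^{-2}$ this is $\gtrsim x^{2a}$ for small $x$, and by monotonicity the same bound holds for all $x\le1$. ∎

*Proof of Theorem 3.* We follow the prior mass and testing method of Ghosal et al. (2000), and may assume that $n$ is large. Write $Z_{ij}=\mu_j\{t_i\}$. An individual's record is a function of $X$, $C$ and $Kd$ conditionally independent Bernoulli variables with success probabilities

$$q_{ij}(X)=1-e^{-f(\beta_j,X)Z_{ij}}.$$

*Prior mass.* Let $U$ be the set of $G'$ with $|\beta'_j-\beta_j|\le1/n$ and $1/n\le Z'_{ij}-Z_{ij}\le2/n$ for all $i,j$. Condition 2 and the independence of increments give $\Pi(U)\ge e^{-c_1\log^2n}$.

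On $U$ we have $|q_{ij}-q'_{ij}|\lesssim1/n$, $q'_{ij}\gtrsim1/n$ and $1-q'_{ij}\gtrsim1$. The $\chi^2$ divergence for one individual is thus $O(1/n)$, and the sample likelihoods satisfy $\mathbb E_G[p_G/p_{G'}]\lesssim1$. By the inequalities of Jensen and Markov,

$$\int\frac{p_{G'}}{p_G}\,\Pi(dG')\ge\frac{\Pi(U)}n\tag{14}$$

with probability $1-O(1/n)$.

*Tests.* Truncating the $Z'_{ij}$ at a large multiple of $\log n$ changes each $q'_{ij}$ by at most $n^{-2}$. Hence the laws of one record, with or without the cause, have a total variation $1/n$-net with at most $n^{c_2}$ elements.

Call $G'$ distant if either of the following holds, for a large constant $A_1$:

- its law of $(X,T,J)$ is at total variation distance more than $A_1n^{-1/2}\log n$ from the true one;
- $N\ge1$ and its law of a record with cause is at distance more than $A_1N^{-1/2}\log n$ from the true one.

For each net element close to a distant law, apply Hoeffding's inequality to a set attaining its total variation distance from the truth. We use all $n$ records in the first case and the first $N$ in the second. Combining these tests gives a type I error of at most $2n^{c_2}e^{-cA_1^2\log^2n}$, and a type II error of at most $e^{-cA_1^2\log^2n}$ at every distant $G'$. With (14), the expected posterior probability of the distant parameters is $O(1/n)$ once $A_1$ is large.

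*From laws to moments.* Suppose that $G'$ is not distant. Let $y(x)=\mathbb P_G[T\ge t_i\mid X=x]\gtrsim1$, and let $q(x)$ be the all-cause hazard at $t_i$. Then $y(x)q(x)=\mathbb P_G[T=t_i,J=1\mid X=x]$, and

$$y|q-q'|\le|yq-y'q'|+|y-y'|.$$

Thus $\|q-q'\|_{L^1(P_X)}\lesssim n^{-1/2}\log n$.

Now $1-q\ge e^{-M\sup f}$ and $1-q'\le\exp(-\inf f\,\sum_jZ'_{ij})$. So the total mass of $G'$ is bounded by a constant $M'$. It follows that $|q-q'|\gtrsim|h_\nu|$, where $\nu=\sum_j(Z_{ij}\delta_{\beta_j}-Z'_{ij}\delta_{\beta'_j})$. By Lemma S2, $\|h_\nu\|_{L^1(P_X)}\gtrsim\|\nu\|_*$. Summing over the visits gives

$$\Delta(G,G')\lesssim n^{-1/2}\log n.$$

If $N\ge1$, the same argument for the hazard of each single risk gives $\Gamma(G,G')\lesssim N^{-1/2}\log n$. Proposition 2 and (13), with $\max\{M,M'\}$ in place of $M$, now give $W(G,G')\lesssim\rho\log n$. ∎
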